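\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tT}{\mathtt{T}}
\newcommand{\tS}{\mathtt{S}}
\newcommand{\tU}{\mathtt{U}}
\newcommand{\tV}{\mathtt{V}}
\newcommand{\tW}{\mathtt{W}}
\newcommand{\tX}{\mathtt{X}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\TL}{\mathsf{T}\mathbf{L}}
\newcommand{\RC}{\mathbf{RC}}
\newcommand{\KJ}{\mathbf{KJ}^+}
\newcommand{\KfJ}{\mathbf{K4J}^+}
\newcommand{\KmJ}{\mathbf{KmJ}^+}
\newcommand{\rJ}{\mathsf{J}}
\newcommand{\rM}{\mathsf{m}}
\newcommand{\rF}{\mathsf{4}}
\newcommand{\nn}{\mathsf{n}}
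\newcommand{\hh}{\mathsf{h}}
\newcommand{\rw}{\hookrightarrow}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\sz}[1]{\lVert #1\rVert}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\sur}{sur}

\begin{document}

\title{Quadratic Rewrite Normalization for Strictly Positive Logics with the Axioms $\rF$, $\rM$ and $\rJ$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Santiago-Fern\'andez, Fern\'andez-Duque and Joosten gave tree rewriting calculi for the eight extensions of $\mathbf K^+$ by some of the axioms $(\rF)$, $(\rM)$ and $(\rJ)$, including the Reflection Calculus. Their bounds for normalizing a rewriting sequence are exponential or larger, and at least doubly exponential in the presence of $(\rJ)$.

We prove that if a tree of size $t$ rewrites to a tree of size $u$, then it does so by a normal sequence of length $O(tu)$ in seven of these calculi, and of length $O(tu+u^2)$ in the calculus for $\mathbf K^++(\rM)+(\rJ)$. These orders are optimal for all eight. Also, any sequence of length $k$ has a normal form with fewer than $2^{k+1}$ steps other than permutations, which is optimal within a factor of four. In our normal sequences transitivity steps follow the atomic steps; we show that the original order fails for the transitivity rule as stated. Finally, normal sequences can be found in polynomial time for five of the logics, whereas derivability in the other three is NP-complete.
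\end{abstract}

\section{Introduction}

A strictly positive formula is essentially a finite labelled tree: conjunction joins trees at the root, and a diamond adds an edge. This point of view underlies Dashkov's polynomial-time decision procedure for the Reflection Calculus $\RC$ \cite{Dashkov,Bek14}, as well as the completeness theory of Kikot et al.\ \cite{Kikot}. It also suggests that a proof should be a sequence of local changes to a tree, in the spirit of Beklemishev's link between strictly positive logics and word rewriting \cite{Bek18}.

Santiago-Fern\'andez, Fern\'andez-Duque and Joosten developed this idea, first for $\RC$ \cite{TRC} and then for every extension of the basic logic $\mathbf K^+$ by a subset of transitivity $(\rF)$, monotonicity $(\rM)$ and the axiom $(\rJ)$ \cite{SFJ}. Their Rewrite Normalization theorem sorts a rewriting sequence from $\tT$ to $\tS$ into blocks $\Omega_+,\Omega_\diamond,\Omega_\delta,\Omega_\rho,\Omega_\sigma$ of replicative, modal, decreasing, atomic and structural steps. For a sequence of length $k$, they state the bounds $|\Omega_\delta|+|\Omega_\rho|\le 2^k$ and
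\[
\begin{array}{lll}
|\Omega_+|\le k, & |\Omega_\diamond|\le 2^{|\Omega_\delta|+k} & \text{without }(\rJ),\\[3pt]
|\Omega_+|\le (w+1)^{(h+1)^{2k}},\quad & |\Omega_\diamond|\le 2^{|\Omega_\delta|+2k(|\Omega_+|+w+1)^h}\quad & \text{with }(\rJ),
\end{array}
\]
where $w$ and $h$ are the width and height of $\tT$. We know of no later improvement. Recent work on cut-free sequent calculi \cite{PBJ,Ned} treats unimodal reflection calculi, in which $(\rM)$ and $(\rJ)$ do not occur.

We determine the order of growth of normal sequences for all eight logics. Our main result, Theorem~\ref{thm:main}, gives a bound that does not depend on the original sequence. If $\tT$ rewrites to $\tS$, there is a normal sequence of length at most $4\sz\tT\sz\tS$, where $\sz{\cdot}$ counts nodes and occurrences of variables. The one exception is $\mathbf K^++(\rM)+(\rJ)$, for which the bound is $2\sz\tT\sz\tS+\sz\tS^2$. In every case the order is optimal (Corollary~\ref{cor:tight}). In terms of $k$, we obtain for all eight logics
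\[
|\Omega_+|<2^k,\qquad |\Omega_\diamond|\le 2^{k-1},\qquad |\Omega_\delta|+|\Omega_\rho|\le 2^{k-1},
\]
and we retain $|\Omega_+|\le k$ in the absence of $(\rJ)$ (Theorem~\ref{thm:length}). The third bound is attained in every calculus, and the second in every calculus that has a modal rule.

One adjustment to the definition of normality is needed. The transitivity rule of \cite{SFJ} only removes nodes that carry no variables, so it cannot always precede the atomic rules (Remark~\ref{rem:order}). We therefore place transitivity steps after the atomic block. For logics without $(\rF)$ the definition is unchanged.

The bounds also settle the complexity of proof search (Theorem~\ref{thm:complexity}). For $\RC$ and the four logics without $(\rJ)$, a normal sequence can be computed from its endpoints in polynomial time. For the remaining three logics, derivability is NP-complete. NP-completeness was known for the quantified calculus $\mathrm{QRC}_1$ \cite{Ned}; here it occurs for propositional sublogics of $\RC$.

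The proofs use two earlier ideas. The elementary exchanges of two consecutive rules come from \cite{TRC,SFJ}. We avoid iterating them by treating all copies of a node, or all edges of a path, at once. The closure of the tree of a formula under frame conditions comes from \cite{Dashkov,Bek14,Kikot}. We turn truth in this closure into a short normal sequence. The three NP-complete logics are Kripke incomplete, and for them we count rewriting steps directly.

Throughout, $\smallfrown$ is concatenation of lists and $|\cdot|$ is length. Trees grow downwards, and ancestors and descendants are always proper.

\section{Strictly positive logics}

Formulas are built from $\top$ and propositional variables by $\wedge$ and the modalities $\dm\alpha$, $\alpha\in\mathbb N$. The logic $\mathbf K^+$ is the least reflexive and transitive relation $\vdash$ on formulas for which $\top$ is a greatest element, $\varphi\wedge\psi$ is a greatest lower bound of $\varphi$ and $\psi$, and $\varphi\vdash\psi$ implies $\dm\alpha\varphi\vdash\dm\alpha\psi$. The letter $\LL$ always denotes one of its eight extensions by some of the schemes
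\begin{description}
\item[$(\rF)$] $\dm\alpha\dm\alpha\varphi\vdash\dm\alpha\varphi$;
\item[$(\rM)$] $\dm\alpha\varphi\vdash\dm\beta\varphi$, for $\alpha>\beta$;
\item[$(\rJ)$] $\dm\alpha\varphi\wedge\dm\beta\psi\vdash\dm\alpha(\varphi\wedge\dm\beta\psi)$, for $\alpha>\beta$.
\end{description}
The extension by all three is $\RC$. We call $\LL$ \emph{tame} if it lacks $(\rJ)$ or is $\RC$. The other three logics are denoted by $\KJ$, $\KfJ$ and $\KmJ$, according to their axioms.

\section{Tree rewriting calculi}

We recall the calculi of \cite{SFJ}, referring to nodes rather than to their positions.

\subsection{Modal trees and rewriting rules}

A \emph{modal tree} is a finite rooted tree with ordered children, in which each node $v$ carries a list $\Delta(v)$ of variables and each edge carries a natural number. The \emph{label} $\lambda(v)$ of a non-root node is the number on the edge above it. We write $\tT|_v$ for the subtree at $v$, $\nn(\tT)$ for the number of nodes and $\hh(\tT)$ for the height. The \emph{size} of $\tT$ is $\sz\tT:=\nn(\tT)+\sum_v|\Delta(v)|$.

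The following rules may be applied anywhere in a tree.
\begin{description}
\item[Atomic.] The rule $\rho^+$ prepends to a list $\Delta(v)$ a copy of one of its entries, and $\rho^-$ deletes an entry.
\item[Structural.] The rule $\sigma$ swaps two children of a node.
\item[Replicative.] The rule $\pi^+$ prepends to the children of a node a copy of one of them, with its label and subtree.
\item[Decreasing.] The rule $\pi^-$ deletes a non-root node with its subtree. The rule $\rF$ applies to a non-root node $a$ with an empty list and exactly one child $b$, provided $\lambda(a)=\lambda(b)$. It removes $a$ and puts $b$ in its place.
\item[Modal.] The rule $\rM$ replaces a label by a smaller one. The rule $\rJ$ applies to siblings $a,b$ with $\lambda(a)>\lambda(b)$. It \emph{moves $b$ into $a$}: the node $b$, with its label and subtree, becomes the last child of $a$.
\end{description}
Nodes that are not removed keep their identity, and only $\pi^+$ creates nodes. The calculus $\TL$ has the rules $\rho^\pm,\sigma,\pi^\pm$, and those of $\rF,\rM,\rJ$ that name axioms of $\LL$. We write $\tT\rw^\Omega\tS$ if the sequence of steps $\Omega$ leads from $\tT$ to $\tS$, and $\tT\rw^*_{\TL}\tS$ if some sequence of $\TL$ does.

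The tree $\mathcal T(\varphi)$ of a formula is defined recursively. For $\top$ and $p$ it is a single node with the empty list or the list $[p]$. For $\dm\alpha\varphi$ one adds a new root with an empty list and an edge labelled $\alpha$. For a conjunction one identifies the two roots, concatenating their lists and their children. Every modal tree is the tree of a formula that is computable from it in polynomial time. The following result is used only to pass between trees and formulas in Section~\ref{sec:search}.

\begin{theorem}[Adequacy and completeness \cite{SFJ}]\label{thm:ac}
We have $\varphi\vdash_\LL\psi$ if and only if $\mathcal T(\varphi)\rw^*_{\TL}\mathcal T(\psi)$.
\end{theorem}

Several arguments rest on the following immediate property of the modal rules.

\begin{observation}\label{obs:anc}
Modal steps preserve the set of nodes and their lists, and increase no label. An $\rM$-step leaves the ancestor relation unchanged. Moving $b$ into $a$ adds $a$ to the ancestors of each node in the subtree at $b$, and makes no other change to this relation. In particular, no node loses an ancestor.
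\end{observation}

\subsection{Normal rewriting}

\begin{definition}[Normal rewriting]
A sequence is \emph{normal} if it has the form
\[
\Omega_+\smallfrown\Omega_\diamond\smallfrown\Omega_-\smallfrown\Omega_\rho\smallfrown\Omega_\rF\smallfrown\Omega_\sigma,
\]
where the blocks consist of $\pi^+$-steps, modal steps, $\pi^-$-steps, atomic steps, $\rF$-steps and $\sigma$-steps, respectively. We write $|\Omega_\delta|:=|\Omega_-|+|\Omega_\rF|$ for its number of decreasing steps.
\end{definition}

\begin{remark}\label{rem:order}
In \cite{SFJ} all decreasing steps precede the atomic ones. With that order and the $\rF$-rule stated there, normalization fails for every $\LL$ containing $(\rF)$. Indeed, $\mathcal T(\dm0(p\wedge\dm0q))$ rewrites to $\mathcal T(\dm0q)$ by $\rho^-$ followed by $\rF$. No modal rule ever applies, since all labels are $0$. Before the first atomic step every non-root node has a non-empty list, so $\rF$ does not apply either. The remaining rules cannot bring $q$ to depth one.
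\end{remark}

The order of children can be dealt with once and for all, using the bound on structural steps from \cite{SFJ}.

\begin{lemma}\label{lem:sigma}
A sequence of non-structural steps that leads from $\tT$ to $\tS$ as unordered trees can be extended by at most $\nn(\tS)-1$ structural steps to one that does so as ordered trees.
\end{lemma}

\begin{proof}
The applicability of a rule does not depend on the order of children, so the sequence leads from $\tT$ to a reordering of $\tS$. A node with $c\ge1$ children is put in order by at most $c-1$ swaps, and there are $\nn(\tS)-1$ children in all.
\end{proof}

From now on we work with unordered trees, and Lemma~\ref{lem:sigma} supplies $\Omega_\sigma$.

\section{Rewrite Normalization}

We first normalize a given sequence in two passes. A backward pass collects the replicative steps, and a forward pass sorts the others. We then isolate the part of a normal sequence that contributes to the final tree, and bound it in terms of the endpoints.

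\subsection{Covers and replicative rules}

\begin{definition}[Cover]
A \emph{homomorphism} $f\colon\tV\to\tT$ is a map on nodes that preserves the root, the child relation, labels and lists. For a node $v$ of $\tV$ and a child $c$ of $f(v)$, let $\mult_f(v,c)$ be the number of children of $v$ mapped to $c$. We call $f$ a \emph{cover} if all these multiplicities are positive. The \emph{degree} and the \emph{surplus} of a homomorphism are
\[
\deg f:=\max_c|f^{-1}(c)|,\qquad \sur f:=\sum_{v,c}\max\{\mult_f(v,c)-1,0\}.
\]
\end{definition}

We say that $v$ lies \emph{over} $f(v)$. If $\tV$ arises from $\tT$ by $r$ replicative steps, then sending each node to its original in $\tT$ gives a cover, which we call \emph{generated by $r$ steps}.

\begin{lemma}\label{lem:cover}
Every cover $f\colon\tV\to\tT$ is generated by $\sur f$ steps.
\end{lemma}

\begin{proof}
By induction on $\hh(\tT)$. Let $v$ be the root of $\tV$. Duplicate each child $c$ of the root of $\tT$ exactly $\mult_f(v,c)-1$ times, and pair the resulting copies of $c$ with the children $c'$ of $v$ over $c$. Then apply the inductive hypothesis to the restrictions $\tV|_{c'}\to\tT|_c$.
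\end{proof}

A cover can be pulled back along any step, and only replicative steps increase the bound on its degree.

\begin{lemma}[Lifting]\label{lem:lift}
Let $\tT\rw^\mu\tT'$ be a non-structural step, and let $f'\colon\tV'\to\tT'$ be a cover of degree at most $D$. There is a cover $f\colon\tV\to\tT$ with the following properties.
\begin{enumerate}
\item If $\mu=\pi^+$, then $\tV=\tV'$ and $\deg f\le2D$.
\item If $\mu\ne\pi^+$, then $\deg f\le D$, and $\tV$ rewrites to $\tV'$ by at most $D$ applications of $\mu$. For $\mu=\rF$ these act on pairwise disjoint pairs of nodes.
\item If $\mu\in\{\pi^+,\rJ\}$, then $\sur f\le\sur f'+D$. Otherwise $\sur f=\sur f'$.
\item Suppose that $\mu\ne\rJ$ and that $f'$ is generated by $r$ steps. Then $f$ is generated by $r+1$ steps if $\mu=\pi^+$, and by $r$ steps otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $f$ and check the first three claims by cases on $\mu$.

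\smallskip\noindent($\pi^+$): Let the child $c$ of $z$ be duplicated. Compose $f'$ with the cover $\tT'\to\tT$ generated by this step, which has degree two. At each node over $z$, the two positive multiplicities of $c$ and its copy are replaced by their sum. This adds one to the surplus for each of at most $D$ nodes. No other multiplicity changes.

\smallskip\noindent($\rho^\pm$, $\rM$): The step changes the list or the label of one node $a$. Undo the change at every node over $a$. Fibres and multiplicities are unchanged.

\smallskip\noindent($\pi^-$): Let the child $c$ of $z$ be deleted. Attach one copy of $\tT|_c$, with label $\lambda(c)$, to every node over $z$. The new fibres have the size of the fibre of $z$, and the new multiplicities equal one. Deleting these copies gives back $\tV'$.

\smallskip\noindent($\rF$): Let $a$, with parent $z$ and only child $b$, be removed. Directly above each node over $b$, insert a node over $a$ with an empty list and label $\lambda(a)$. The fibre of $a$ has the size of that of $b$. At a node over $z$, the multiplicity of $a$ is the former multiplicity of $b$. At an inserted node, the multiplicity of $b$ is one. Each inserted node is removed by one $\rF$-step, and these steps involve disjoint pairs.

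\smallskip\noindent($\rJ$): Let $b$ be moved into $a$, where both are children of $z$. Each node $b'$ over $b$ has in $\tV'$ a parent $a'$ over $a$ and a grandparent $z'$ over $z$. Reattach $b'$ to $z'$. The fibres are unchanged. Every node over $z$ had a grandchild over $b$, so the result is a cover of $\tT$. Moving each $b'$ into its $a'$ gives back $\tV'$. The only contribution to the surplus that changes is that of $b$, from $|f^{-1}(b)|-|f^{-1}(a)|$ to $|f^{-1}(b)|-|f^{-1}(z)|$. The increase is at most $D$.

\smallskip
The fourth claim is clear for $\pi^+$. For $\mu\notin\{\pi^+,\rJ\}$ we use induction on $r$. The construction takes the identity of $\tT'$ to the identity of $\tT$. Duplicating a node $v$ in $\tV'$ changes the constructed tree $\tV$ by a single duplication: that of the node inserted above $v$ if $\mu=\rF$ and $v$ lies over $b$, and that of $v$ otherwise.
\end{proof}

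\subsection{Subdivisions and decreasing rules}

To postpone $\rF$-steps, we keep the nodes that they would have removed.

\begin{definition}[Subdivision]
A \emph{subdivision} of $\tX$ is a tree $\tW$ obtained by replacing each edge of $\tX$ by a path of one or more edges with the same label, the new nodes having empty lists. For a node $x$ of $\tX$, let $P_x$ consist of $x$ and the nodes inserted on the edge above it.
\end{definition}

The paths $P_x$ partition the nodes of $\tW$, and $\tW$ rewrites to $\tX$ by $\sum_x(|P_x|-1)$ applications of $\rF$. Conversely, a tree that rewrites to $\tX$ by $\rF$-steps is a subdivision of $\tX$.

A \emph{presentation of $\tX$ from $\tV$} is a sequence $\tV\rw^\Theta\tW_0\rw^\Xi\tW$, in which $\Theta$ is modal and $\Xi$ consists of $\pi^-$-steps and atomic steps, together with paths $P_x$ exhibiting $\tW$ as a subdivision of $\tX$.

\begin{lemma}[Postponement]\label{lem:post}
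Suppose that $\tX$ has a presentation from $\tV$ with $|P_x|\le\ell$ for all $x$. Let $\tX\rw^\mu\tX'$ with $\mu\notin\{\pi^+,\sigma\}$. A presentation of $\tX'$ from $\tV$ is obtained by
\begin{enumerate}
\item appending at most $\ell$ applications of $\mu$ to $\Theta$, if $\mu$ is modal;
\item appending one step to $\Xi$, if $\mu$ is $\pi^-$ or atomic;
\item merging $P_a$ and $P_b$, if $\mu$ is the $\rF$-step that replaces $a$ by $b$.
\end{enumerate}
Apart from this merge, every node of $\tX'$ keeps its path.
\end{lemma}

\begin{proof}
If $\mu$ lowers the label of $x$, lower the labels of all nodes of $P_x$. If $\mu$ moves $b$ into $a$, then the top nodes of $P_b$ and $P_a$ are siblings in $\tW$, and all labels on $P_a$ exceed $\lambda(b)$. Move the top node of $P_b$ into the successive nodes of $P_a$. In both cases at most $\ell$ steps turn $\tW$ into a subdivision of $\tX'$. These steps ignore lists, and the nodes they name lie in no subtree deleted by $\Xi$. Hence they commute with each step of $\Xi$ and can be performed before it.

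If $\mu$ deletes $x$, delete the top node of $P_x$. An atomic step at $x$ is performed at $x$ in $\tW$. In the third case $a$ has an empty list, $b$ is its only child and $\lambda(a)=\lambda(b)$. Thus $\tW$ is already a subdivision of $\tX'$, with $P_a\cup P_b$ as the path of $b$.
\end{proof}

We can now normalize with bounds in the length of the given sequence.

\begin{theorem}\label{thm:length}
If $\tT$ rewrites to $\tS$ in $k\ge1$ steps of $\TL$, then it does so by a normal sequence of $\TL$ with
\[
|\Omega_+|\le2^k-1,\quad|\Omega_\diamond|\le2^{k-1},\quad|\Omega_\delta|+|\Omega_\rho|\le2^{k-1},\quad|\Omega_\sigma|\le\nn(\tS)-1.
\]
If $\LL$ lacks $(\rJ)$, we may require in addition that $|\Omega_+|\le k$.
\end{theorem}

\begin{proof}
Let the given sequence contain $d$ replicative steps, $j$ modal steps and $e$ applications of $\rF$, so that $d+j+e\le k$. Structural steps are ignored.

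Starting with the identity cover of $\tS$, apply Lemma~\ref{lem:lift} to the steps from last to first. After $i$ replicative steps have been treated, the degree is at most $2^i$. We end with a cover $f\colon\tV\to\tT$ such that
\[
\sur f\le\sum_{i<d}2^i+j2^d=(j+1)2^d-1\le2^k-1.
\]
Lemma~\ref{lem:cover} gives $\tT\rw^{\Omega_+}\tV$ within the required bound. If $\LL$ lacks $(\rJ)$, we use instead that $f$ is generated by $d\le k$ steps.

We have also obtained a sequence from $\tV$ to $\tS$ without replicative steps. It consists of at most $k-d$ \emph{rounds}, one for each original step other than $\pi^+$ and $\sigma$. A round has at most $2^d$ applications of the corresponding rule. Starting with the trivial presentation of $\tV$ from $\tV$, apply Lemma~\ref{lem:post} to these steps from first to last. A round of $\rF$-steps merges disjoint pairs of paths, so it at most doubles the largest path length. No other round increases this length. Thus $|P_x|\le2^e$ throughout, and the resulting presentation of $\tS$ satisfies
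\[
|\Theta|\le j\,2^{d+e}\le j\,2^{k-j},\qquad|\Xi|+\sum_x(|P_x|-1)\le(k-d)2^d.
\]
Both quantities are at most $2^{k-1}$, since $i\le2^{i-1}$ for every integer $i\ge0$.

Put $\Omega_\diamond:=\Theta$. In $\Xi$, omit the atomic steps at nodes that are eventually deleted, and perform the deletions first. This gives $\Omega_-\smallfrown\Omega_\rho$. Finally, $\Omega_\rF$ removes the subdividing nodes, of which there are none if $e=0$.
\end{proof}

\subsection{Skeletons}

The next notion records the nodes of a normal sequence that survive $\Omega_-$, together with their modal history.

\begin{definition}[Skeleton]
An \emph{$\LL$-skeleton for $(\tT,\tS)$} consists of a homomorphism $f\colon\tU\to\tT$ and a sequence $\tU\rw^\Theta\tW$ of modal steps of $\TL$ such that:
\begin{enumerate}
\item disregarding lists, $\tW$ is a subdivision of $\tS$, with paths $P_x$;
\item each variable at a node $x$ of $\tS$ occurs at $f(x)$ in $\tT$;
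\item if $\LL$ lacks $(\rF)$, then $P_x=\{x\}$ for all $x$.
\end{enumerate}
The skeleton is \emph{straight} if each $P_x$ is already a path in $\tU$, that is, if every node of $P_x$ other than the top one has the same parent in $\tU$ as in $\tW$.
\end{definition}

Note that $\tU$ and $\tW$ have the same nodes, and that these include the nodes of $\tS$.

\begin{lemma}[Extraction]\label{lem:extract}
Every normal sequence of $\TL$ from $\tT$ to $\tS$ yields an $\LL$-skeleton for $(\tT,\tS)$ in which $\Theta$ is a subsequence of $\Omega_\diamond$.
\end{lemma}

\begin{proof}
Write the first three blocks as $\tT\rw^{\Omega_+}\tV\rw^{\Omega_\diamond}\tW_0\rw^{\Omega_-}\tW$. The set $N$ of nodes of $\tW$ is closed under ancestors in $\tW_0$. By Observation~\ref{obs:anc}, it is closed under ancestors at every stage of $\Omega_\diamond$. Let $\tU$ be the restriction of $\tV$ to $N$, and let $f$ be the restriction of the cover generated by $\Omega_+$.

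If a step moves $b\in N$ into $a$, then $a\in N$, so it is also a step on the restricted tree. The same holds for relabelling a node of $N$. Moving or relabelling a node outside $N$ does not affect the restricted tree. Hence a subsequence of $\Omega_\diamond$ leads from $\tU$ to $\tW$. The three conditions hold because $\Omega_\rho\smallfrown\Omega_\rF$ leads from $\tW$ to $\tS$, and atomic steps introduce no new variable at a node.
\end{proof}

Conversely, a straight skeleton can be completed to a normal sequence at small cost.

\begin{lemma}[Realization]\label{lem:real}
Let $n=\nn(\tT)$ and $s=\nn(\tS)$. From a straight $\LL$-skeleton for $(\tT,\tS)$ one can construct in polynomial time a normal sequence of $\TL$ from $\tT$ to $\tS$ with $\Omega_\diamond=\Theta$ and
\[
|\Omega_+|,|\Omega_\sigma|\le s-1,\qquad|\Omega_\delta|\le s(n-1),\qquad|\Omega_\rho|\le s(\sz\tT-n)+\sz\tS-s.
\]
\end{lemma}

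\begin{proof}
By straightness, every leaf of $\tU$ is a node of $\tS$. A node of $\tU$ with $i\ge1$ children contributes at most $i-1$ to $\sur f$. These numbers add up to the number of leaves minus one, so $\sur f\le s-1$.

For each pair $(v,c)$ with $\mult_f(v,c)=0$, attach to $v$ a copy of $\tT|_c$ with label $\lambda(c)$. This extends $f$ to a cover $\tV\to\tT$ with the same surplus, and Lemma~\ref{lem:cover} gives $\Omega_+$. Perform $\Theta$ on $\tV$. The attached copies keep their parents and receive no nodes, so deleting them, at one step each, leaves $\tW$.

At each node $x$ of $\tS$, prepend by $\rho^+$ the entries of its list in $\tS$, last entry first. This is possible by the second condition on skeletons. Then delete all the old entries at every node of $\tW$. The result is a subdivision of $\tS$, which $\Omega_\rF$ contracts to $\tS$.

To count the steps, fix $x$. By straightness, $f$ is injective on $P_x$. Hence there are at most $n-1$ pairs $(v,c)$ with $v\in P_x$ and $c$ a child of $f(v)$, and at least $|P_x|-1$ of them have positive multiplicity. The deletions of copies attached to $P_x$ and the $|P_x|-1$ applications of $\rF$ on $P_x$ therefore number at most $n-1$ together. By injectivity again, $P_x$ carries at most $\sz\tT-n$ old entries. Finally, there are $\sz\tS-s$ applications of $\rho^+$ in all. Every tree in the construction has polynomial size, which gives the time bound.
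\end{proof}

\subsection{Bounding the modal rules}

It remains to find straight skeletons with few modal steps. We begin with a tame logic $\LL$, for which we describe explicitly the closure of $\tT$ under the frame conditions of $\LL$ (cf.\ \cite{Dashkov,Bek14,Kikot}).

For a node $x$ of $\tT$ and $\beta\in\mathbb N$, put $z_\beta(x):=x$ if $\LL$ lacks $(\rJ)$. For $\RC$, let $z_\beta(x)$ be the highest node reached from $x$ by going up zero or more edges with labels greater than $\beta$. Write $xR_\beta y$ if $y$ is a descendant of $z_\beta(x)$ and the path from $z_\beta(x)$ to $y$
\begin{itemize}
\item has all edge labels at least $\beta$, and all equal to $\beta$ if $\LL$ lacks $(\rM)$;
\item has only one edge if $\LL$ lacks $(\rF)$.
\end{itemize}
A \emph{match of $\tS$ in $\tT$} is a root-preserving map $g$ from the nodes of $\tS$ to those of $\tT$ such that every variable at $x$ occurs at $g(x)$, and $g(x)R_{\lambda(y)}g(y)$ whenever $y$ is a child of $x$ in $\tS$.

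\begin{lemma}\label{lem:match}
If $\LL$ is tame and $\tT\rw^*_{\TL}\tS$, then $\tS$ has a match in $\tT$.
\end{lemma}

\begin{proof}
The identity is a match of $\tT$ in $\tT$. Along the rewriting, keep the map on surviving nodes and map copies as their originals. Atomic steps and $\pi^\pm$ preserve matches. For the other rules we need the following implications, each when the rule belongs to $\TL$, with $\alpha>\beta$:
\begin{align*}
(\rF)\quad&xR_\beta y\text{ and }yR_\beta y'\ \Longrightarrow\ xR_\beta y',\\
(\rM)\quad&xR_\alpha y\ \Longrightarrow\ xR_\beta y,\\
(\rJ)\quad&xR_\alpha y\text{ and }xR_\beta y'\ \Longrightarrow\ yR_\beta y'.
\end{align*}
If $\LL$ lacks $(\rJ)$, the required implications are immediate. Let $\LL=\RC$.

If $xR_\alpha y$, then $z_\alpha(x)$ is an ancestor of $y$, and it is joined to both $x$ and $y$ by edges with labels greater than $\beta$. Hence $z_\beta(x)=z_\beta(z_\alpha(x))=z_\beta(y)$. This gives $(\rM)$ and $(\rJ)$.

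If $xR_\beta y$, then $z_\beta(y)$ lies on the path from $z_\beta(x)$ to $y$, because $z_\beta(x)$ is the root or has label at most $\beta$. If also $yR_\beta y'$, then $y'$ is a descendant of $z_\beta(x)$ through edges with labels at least $\beta$. This gives $(\rF)$.
\end{proof}

To turn a match into a skeleton, we give each edge of $\tS$ its own path and put the paths in place starting from the leaves. In this order no label is lowered while it is still needed for a $\rJ$-step.

\begin{proposition}\label{prop:tame}
Let $\LL$ be tame. From a match of $\tS$ in $\tT$ one can construct in polynomial time a straight $\LL$-skeleton for $(\tT,\tS)$ with $|\Theta|\le2\,\hh(\tT)(\nn(\tS)-1)$.
\end{proposition}

\begin{proof}
Let $g$ be the match, and list the nodes of $\tS$ so that parents precede children. We build $f\colon\tU\to\tT$ in this order, starting with the root and ensuring that $f(x)=g(x)$ for all nodes $x$ of $\tS$.

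Let $y$ be the next node, with parent $x$ and label $\beta$ in $\tS$. The map $f$ sends the branch of $\tU$ ending in $x$ isomorphically onto the branch of $\tT$ ending in $g(x)$. So the former contains a unique node $v_y$ over $z_\beta(g(x))$. Attach to $v_y$ a fresh copy $P_y$ of the path from $z_\beta(g(x))$ to $g(y)$, with its first node excluded. Extend $f$ accordingly, and name the last node of the copy $y$.

To define $\Theta$, treat the non-root nodes of $\tS$ in the reverse order. For $y,x,\beta$ as above, first lower to $\beta$ every label on $P_y$ that exceeds $\beta$. Then move the top node of $P_y$ into the successive nodes below $v_y$ on the branch to $x$, until it is a child of $x$. All nodes on this branch were created before $P_y$, so none of them has yet been moved or relabelled. Those below $v_y$ thus still have labels greater than $\beta$, and the moves are legal.

If $\LL$ lacks $(\rM)$, no label needs lowering. If it lacks $(\rJ)$, then $v_y=x$ and no move is made. If it lacks $(\rF)$, then $P_y=\{y\}$. At the end each $P_y$ hangs from the parent of $y$ in $\tS$ and has the right labels. Only top nodes have been moved, so we have a straight skeleton. Each $y$ requires at most $\hh(\tT)$ steps of each modal rule.
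\end{proof}

For the three logics that are not tame, every skeleton is straight and contains few $\rJ$-steps.

\begin{proposition}\label{prop:nom}
Let $\LL$ be $\KJ$ or $\KfJ$. Every $\LL$-skeleton for $(\tT,\tS)$ is straight and satisfies $|\Theta|\le(\nn(\tT)-1)(\nn(\tS)-1)$.
\end{proposition}

\begin{proof}
Labels do not change during $\Theta$. Hence, once a node has been moved, its parent has a strictly greater label at all later stages. A node of $P_x$ other than the top one has the same label as its parent in $\tW$, so it is never moved. Thus the skeleton is straight, and at most $\nn(\tS)-1$ nodes are ever moved. Each move increases the depth of the moved node, and depths never decrease. It therefore suffices to prove $\hh(\tW)\le\nn(\tT)-1$.

Enumerate the nodes of $\tT$ as follows. Begin with the root. Call a node \emph{available} if it has not been listed but its parent has, and always list next an available node of greatest label. Let $\prec$ be the resulting linear order, and write $c^\uparrow$ for the parent of $c$ in $\tT$. We claim that at every stage of $\Theta$,
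\begin{equation}\label{eq:order}
f(y)^\uparrow\preceq f(x)\prec f(y)\quad\text{whenever $y$ is a child of $x$.}
\end{equation}
This holds in $\tU$, as $f$ is a homomorphism. Suppose that $b$ is moved into $a$, both being children of $z$. By \eqref{eq:order}, both $f(a)$ and $f(b)$ are available just after $f(z)$ is listed. Since $f(a)$ has the greater label, it is listed before $f(b)$. Hence $f(b)^\uparrow\preceq f(z)\prec f(a)\prec f(b)$, which gives \eqref{eq:order} for the only new edge.

It follows that $f$ is injective on every branch of $\tW$, as required.
\end{proof}

\begin{proposition}\label{prop:mj}
Every $\KmJ$-skeleton for $(\tT,\tS)$ is straight, and its sequence $\Theta$ can be replaced by one of length at most $(\nn(\tS)-1)^2$.
\end{proposition}

\begin{proof}
Put $s=\nn(\tS)$. All paths $P_x$ are singletons, so the skeleton is straight and $\tU$ has $s$ nodes. In a tree with $s$ nodes, the sum of the depths lies between $s-1$ and $s(s-1)/2$. Each $\rJ$-step increases this sum, so there are at most $(s-1)(s-2)/2$ such steps.

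Discard all $\rM$-steps. Just before each move, lower the label of the moved node, if necessary, to the value it had at that move in $\Theta$. At the end, lower each label to its value in $\tW$. At each move the moved node now has the same label as before, and the receiving node has a label at least as large as before. So all moves remain legal. The new sequence has length at most $(s-1)(s-2)+(s-1)$.
\end{proof}

\subsection{The Rewrite Normalization theorem}

Combining these results gives bounds that depend only on the endpoints.

\begin{theorem}[Quadratic Rewrite Normalization]\label{thm:main}
Let $\LL$ extend $\mathbf K^+$ by any subset of $\{(\rF),(\rM),(\rJ)\}$, let $\tT\rw^*_{\TL}\tS$, and put $n=\nn(\tT)$ and $s=\nn(\tS)$. There is a normal sequence $\bar\Omega$ of $\TL$ from $\tT$ to $\tS$ with
\[
|\Omega_+|,|\Omega_\sigma|\le s-1,\qquad|\Omega_\delta|\le s(n-1),\qquad|\Omega_\rho|\le s(\sz\tT-n)+\sz\tS-s,
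\]
which also satisfies the following.
\begin{itemize}
\item If $\LL\ne\KmJ$, then $|\Omega_\diamond|\le2(n-1)(s-1)$ and $|\bar\Omega|\le4\sz\tT\sz\tS$.
\item If $\LL=\KmJ$, then $|\Omega_\diamond|\le(s-1)^2$ and $|\bar\Omega|\le2\sz\tT\sz\tS+\sz\tS^2$.
\end{itemize}
\end{theorem}

\begin{proof}
There is a straight skeleton whose sequence $\Theta$ meets the stated bound on $|\Omega_\diamond|$. For tame $\LL$, this follows from Lemma~\ref{lem:match} and Proposition~\ref{prop:tame}, as $\hh(\tT)\le n-1$. Otherwise, Theorem~\ref{thm:length} and Lemma~\ref{lem:extract} give a skeleton, to which we apply Proposition~\ref{prop:nom} or~\ref{prop:mj}.

Lemma~\ref{lem:real} now yields the normal sequence. Its non-modal steps number at most $s\sz\tT+\sz\tS\le2\sz\tT\sz\tS$, which gives the bounds on $|\bar\Omega|$.
\end{proof}

\begin{remark}
The earlier calculus of \cite{TRC} has a more liberal $\rF$-rule, which discards the list and any other children of the removed node. That rule is derivable from $\rho^-$, $\pi^-$ and the present $\rF$-rule, so the relation $\rw^*$ is the same. With it, the atomic steps at subdividing nodes can be omitted and $\Omega_\rF$ can precede $\Omega_\rho$. Thus, for the liberal rule, Theorem~\ref{thm:main} holds with the order of blocks used in \cite{SFJ}.
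\end{remark}

\section{Optimality and complexity}

\subsection{Lower bounds}

We begin with the bounds of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lowsize}
Let $h,r\ge1$. In each of the following cases there are trees with $\tT\rw^*_{\TL}\tS$ and the stated properties.
\begin{enumerate}
\item For every $\LL$: $\sz\tT=h+2$, $\sz\tS=r+1$, and every normal sequence from $\tT$ to $\tS$ has at least $hr$ atomic steps.
\item For $\LL$ containing $(\rJ)$: $\sz\tT=h+3$, $\sz\tS=h+2r+1$, and every normal sequence from $\tT$ to $\tS$ has at least $hr$ applications of $\rJ$.
\item For $\LL=\KmJ$: $\sz\tT=6$, $\sz\tS=4r+2$, and every normal sequence from $\tT$ to $\tS$ has at least $r^2$ applications of $\rJ$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lists that are not specified are empty.

\smallskip\noindent1. Let the root of $\tT$ have one child, a leaf with label $0$ that carries $h$ variables. Let the root of $\tS$ have $r$ children, all leaves with label $0$. Deleting the variables and duplicating the leaf rewrites $\tT$ to $\tS$. In a normal sequence, the $r$ leaves of $\tS$ are present at the end of $\Omega_+$, each carrying $h$ variables. These must be deleted one at a time.

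\smallskip\noindent2. Let $\tT=\mathcal T(\dm1^h\top\wedge\dm0q)$. Let $\tS$ be a path of $h$ edges labelled $1$, whose last node has $r$ leaf children with label $0$ and list $[q]$. We reach $\tS$ by $h$ moves and $r-1$ duplications.

Extract a skeleton from a normal sequence, and let $C$ be the set of nodes with label $1$ in $\tW$. Then $|C|\ge h$. No node of $C$ is ever moved, since a moved node must have label $0$. Each leaf $y$ of $\tS$ is a child of the root in $\tU$, and has all of $C$ among its ancestors in $\tW$. Every moved node belongs to $P_y$ for some leaf $y$ of $\tS$, so by Observation~\ref{obs:anc} its subtree never contains another leaf of $\tS$. Thus each move gives at most one new ancestor to at most one leaf of $\tS$, and at least $hr$ moves are needed.

\smallskip\noindent3. Let $\tT=\mathcal T(\dm2\dm0q\wedge\dm2p)$. Below the root of $\tS$ place a path $x_0,x_1,\dots,x_r$, where $x_0$ has label $2$, and $x_1,\dots,x_r$ have label $1$ and list $[p]$. Give $x_r$ exactly $r$ leaf children with label $0$ and list $[q]$.

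To reach $\tS$, call $x_0$ the parent of the $q$-node of $\tT$, and duplicate the $p$-node to obtain $x_1,\dots,x_r$. For $i=r,\dots,1$, lower the label of $x_i$ to $1$ and move it into $x_{i-1}$. Then move the $q$-node down to $x_r$ and duplicate it $r-1$ times.

Now extract a skeleton from a normal sequence. Its nodes are those of $\tS$. The variables determine $f$ on $x_1,\dots,x_r$ and on the leaves of $\tS$. Hence, in $\tU$, the nodes $x_1,\dots,x_r$ are childless children of the root, and every leaf of $\tS$ has depth two and so is a child of $x_0$. A node whose current label is $2$ has never been moved. In particular, $x_0$ is always a child of the root.

Fix a leaf $y$ of $\tS$ and $1\le i\le r$. The step at which $x_i$ becomes an ancestor of $y$ moves a node $b$ into $x_i$, where $b$ is $y$ or an ancestor of $y$. By Observation~\ref{obs:anc}, either $b=y$ or $b=x_j$ with $j>i$. In the latter case $x_j$ has label at least $1$, so $x_i$ has label $2$ and is still a child of the root. Its sibling $x_j$ is then a child of the root too. But then $x_0$ and $x_j$ are distinct ancestors of $y$ of depth one, which is impossible. Hence $y$ itself is moved into $x_i$, for each of the $r^2$ pairs $(y,i)$.
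\end{proof}

Let $N_\LL(t,u)$ be the maximum, over all $\tT\rw^*_{\TL}\tS$ with $\sz\tT\le t$ and $\sz\tS\le u$, of the length of a shortest normal sequence of $\TL$ from $\tT$ to $\tS$.

\begin{corollary}\label{cor:tight}
Uniformly for $t,u\ge6$, we have $N_\LL(t,u)=\Theta(tu)$ if $\LL\ne\KmJ$, and $N_{\KmJ}(t,u)=\Theta(tu+u^2)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bounds. Proposition~\ref{prop:lowsize} gives $N_\LL(t,u)\ge(t-2)(u-1)$ for every $\LL$, and $N_{\KmJ}(t,u)\ge\lfloor(u-2)/4\rfloor^2$.
\end{proof}

We turn to the bounds of Theorem~\ref{thm:length}.

\begin{proposition}\label{prop:lowlength}
Let $k\ge1$. For each of the following statements there is a sequence of $k$ steps of $\TL$ such that the statement holds for all normal sequences with the same endpoints.
\begin{enumerate}
\item $|\Omega_\rho|\ge2^{k-1}$.
\item $|\Omega_\diamond|\ge2^{k-1}$, provided that $\LL$ contains $(\rM)$ or $(\rJ)$.
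\item $|\Omega_+|\ge2^{r+2}-r-3$, provided that $\LL$ contains $(\rJ)$ and $k=2r+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first two statements, let $(\varphi,\psi)$ be one of the pairs
\[
(p,\ p\wedge p),\qquad(\dm1p,\ \dm0p),\qquad\bigl(\dm1p\wedge\dm0\top,\ \dm1(p\wedge\dm0\top)\bigr).
\]
One application of $\rho^+$, $\rM$ or $\rJ$, respectively, rewrites $\mathcal T(\dm0^{k-1}\varphi)$ to $\mathcal T(\dm0^{k-1}\psi)$. Now duplicate the $k-1$ non-root nodes of the initial path, from the bottom up. The final tree has $2^{k-1}$ nodes carrying $p$.

In a normal sequence, all these nodes are present after $\Omega_+$, as copies of the original leaf with list $[p]$. In the three cases, each of them must still acquire a longer list, a smaller label or a child, respectively. This takes a separate application of $\rho^+$, $\rM$ or $\rJ$ for each node.

For the third statement, start with a root that has $r+1$ leaf children labelled $0,\dots,r$. Then $r$ moves produce a path with $r+1$ edges, and $r+1$ duplications produce a complete binary tree with $2^{r+2}-1$ nodes. The initial tree has $r+2$ nodes and height one. In a normal sequence each step of $\Omega_+$ therefore adds exactly one node, and no later step adds any.
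\end{proof}

\subsection{The complexity of proof search}\label{sec:search}

In the next theorem, labels may be written in unary or in binary. Polynomial-time decidability of $\RC$ is due to Dashkov \cite{Dashkov}, and the first part adds the construction of a normal sequence to that method of decision.

\begin{theorem}\label{thm:complexity}
\leavevmode
\begin{enumerate}
\item If $\LL$ is tame, there is a polynomial-time algorithm that decides whether $\tT\rw^*_{\TL}\tS$ and, if so, returns a normal sequence as in Theorem~\ref{thm:main}.
\item If $\LL$ is $\KJ$, $\KfJ$ or $\KmJ$, then deciding $\tT\rw^*_{\TL}\tS$ is NP-complete, and so is deciding $\varphi\vdash_\LL\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Compute $R_\beta$ for each label $\beta$ of $\tS$. From the leaves of $\tS$ upwards, compute the set $G(x)$ of nodes of $\tT$ that carry all variables of $x$ and have an $R_{\lambda(y)}$-successor in $G(y)$ for each child $y$ of $x$. A match exists exactly when the root of $\tT$ belongs to the set assigned to the root of $\tS$, and it can then be chosen from the root downwards. If there is none, the answer is negative by Lemma~\ref{lem:match}. Otherwise apply Proposition~\ref{prop:tame} and Lemma~\ref{lem:real}.

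\smallskip\noindent2. By Theorem~\ref{thm:ac} it suffices to consider trees. The straight skeleton in the proof of Theorem~\ref{thm:main} has at most $\nn(\tT)\nn(\tS)$ nodes and polynomially many steps, and its labels are bounded by the largest label of $\tT$. It can be checked in polynomial time, and by Lemma~\ref{lem:real} it certifies that $\tT\rw^*_{\TL}\tS$. So the problem is in NP.

For hardness we reduce from satisfiability of conjunctive normal forms, which is NP-complete \cite{Cook}. Let $C_1,\dots,C_m$ be clauses in the Boolean variables $X_1,\dots,X_r$, with $r\ge1$. For each $i$ and each of the literals $X_i$ and $\neg X_i$, the root of $\tT$ has a child with label $i$ and list $[p_i]$. For each clause $C_j$ that contains the literal, this child has a leaf child with label $0$ and list $[q_j]$. The root has an empty list. Put
\[
\tS:=\mathcal T\Bigl(\dm r\bigl(p_r\wedge\dm{r-1}\bigl(p_{r-1}\wedge\dots\wedge\dm1\bigl(p_1\wedge\textstyle\bigwedge_{j}\dm0q_j\bigr)\dots\bigr)\bigr)\Bigr).
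\]
Let $x_i$ and $y_j$ be the nodes of $\tS$ that carry $p_i$ and $q_j$.

Given a satisfying assignment, delete the nodes of the false literals, and call $x_i$ the remaining node with label $i$. For each $j$ some leaf carrying $q_j$ is left; keep one and delete the others. Move $x_i$ into $x_{i+1}$ for $i=1,\dots,r-1$. The leaves have label $0$, so each can be moved down the resulting path until it is a child of $x_1$. This yields $\tS$.

Conversely, let $\tT\rw^*_{\TL}\tS$ and take a straight skeleton. All its paths $P_x$ are singletons. This holds by definition if $\LL$ lacks $(\rF)$. For $\KfJ$ it holds because labels do not change and $\tT$ has no two consecutive edges with equal labels. Since $f(x_i)$ carries $p_i$, it is the node of $X_i$ or of $\neg X_i$. Make that literal true. The node $y_j$ has depth two in $\tU$. By Observation~\ref{obs:anc}, its parent in $\tU$ is a non-root ancestor of $y_j$ in $\tW$, hence some $x_i$. So $f(x_i)$ has a child carrying $q_j$, and $C_j$ is satisfied.
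\end{proof}

\begin{remark}
The three NP-complete logics are Kripke incomplete, which explains why matches cannot be used for them. A frame validating $(\rJ)$ satisfies the implication $(\rJ)$ in the proof of Lemma~\ref{lem:match}, as one sees by making each of two variables true at a single point. Applying the implication twice shows that the frame validates
\[
\dm2\dm0p\wedge\dm1q\vdash\dm1(q\wedge\dm0p).
\]
This sequent is derivable in none of the three logics. As in the last proof, a skeleton would have only the three nodes of the target, and the $p$-node would be a child of the $q$-node already in $\tU$. But the parent of the $p$-node in the initial tree does not carry $q$.

Note that $\KfJ$ differs from the polynomial-time decidable logic $\mathbf{RJ}$ of \cite{Dashkov,Bek14}, which also has the axioms $\dm\alpha\dm\beta\varphi\vdash\dm\beta\varphi$ and $\dm\beta\dm\alpha\varphi\vdash\dm\beta\varphi$ for $\alpha>\beta$.
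\end{remark}

\section{Conclusions and future work}

In all eight calculi, every derivable pair of trees is joined by a normal sequence of at most quadratic length, and Corollary~\ref{cor:tight} gives the exact order in the two sizes. The logics differ in how hard such a sequence is to find: this takes polynomial time for the tame logics and is NP-hard for the other three.

Some finer questions remain. With $(\rJ)$, the worst-case size of the replicative block as a function of $k$ lies between a constant multiple of $2^{k/2}$ and $2^k$, and we have not determined the base. Our lower bounds concern normal sequences, and it is natural to ask whether arbitrary sequences for $\RC$ can always be taken of subquadratic length. Finally, the reduction in Theorem~\ref{thm:complexity} uses unboundedly many modalities, so it does not settle the complexity of the three logics over a fixed finite signature.

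\end{document}
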